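# On a Direct Proof of the Moldovan–Pellegrini Condition for Regularity in Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A basic question about Lagrange multipliers is whether the multiplier of the objective function can be taken equal to 1. In image space analysis [4], it becomes a question about *regular* separation of a cone $\mathcal H$ from a set $K\subseteq\mathbb R^{1+m}$. Moldovan and Pellegrini answer it in their main result, Theorem 4.1 of [7]: regular separation is equivalent to a Helly-type condition on simplices together with a condition on a tangent cone. Their proof combines a Helly-type separation theorem, proved in four cases, with a theorem on the faces of a cone.

This paper proves the same theorem by maximizing $u-\frac12\|v\|^2$ over the tangent cone. The tangent cone condition makes the maximum exist. The gradient at a maximum point is the required vector of multipliers, and its first component is 1 by construction. The only existence result used is that a continuous function attains its maximum on a nonempty compact set. No separation theorem, Carathéodory theorem or result of [7] is invoked.

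The closest work besides [7] is that of Flores-Bazán and Mastroeni [3], who characterize strong duality through the closed conic hull of the convexified extended image. I therefore do not claim as new the fact that the cone condition suffices by itself. Obtaining multipliers from quadratic penalties is also an old idea: see McShane [6] and, recently, [5], where a penalty parameter tends to infinity. A linear cost plus half the squared constraint violation is used by Bertsekas and Ozdaglar [1] to study the multiplier of least norm when multipliers are known to exist (see also [2]). A functional of the same shape occurs in the treatment of Farkas' lemma by Fenchel–Rockafellar duality in [8]. The contribution here is to observe that one such maximization, with no parameter and no duality theory, proves the whole theorem.

Section 2 carries out the maximization, and Section 3 deduces the theorem. The later sections are not needed for the proof. Section 4 compares it with the shortest separation argument known to me and recovers the theorem on faces. Section 5 shows that the auxiliary Helly-type theorem of [7] is false as stated, and repairs it.

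The notation follows [7]. The origin is $O$, and cl, conv, aff and ri denote closure, convex hull, affine hull and relative interior. Also, $\dim M:=\dim\operatorname{aff}M$ and $\operatorname{cone}M:=\{\alpha x:\alpha>0,\ x\in M\}$. Norms are Euclidean.

If $O\in\operatorname{cl}A$, the *tangent cone* $TC(A)$ consists of the limits of sequences $\alpha_ix^i$ with $\alpha_i>0$, $x^i\in\operatorname{cl}A$ and $x^i\to O$. For convex $A$,

$$TC(A)=\operatorname{cl}\operatorname{cone}A. \tag{1}$$

The inclusion $\subseteq$ is clear. Conversely, let $\alpha_ix^i\to y$ with $\alpha_i>0$ and $x^i\in A$. Choose $t_i\in(0,1]$ with $t_ix^i\to O$. Then $t_ix^i\in\operatorname{cl}A$ and $(\alpha_i/t_i)(t_ix^i)\to y$.

When $O\notin\operatorname{cl}A$, the sequential definition does not apply. In that case $TC(A)$ is understood through (1), which [7, Section 3] states for convex sets. Thus, for every nonempty $M$, *$TC(\operatorname{conv}M)$ is the smallest closed convex cone containing $M$.*

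## 2 A lemma for regular separability

Set $e:=(1,O)\in\mathbb R\times\mathbb R^m$ and $\varphi(u,v):=u-\frac12\|v\|^2$.

**Lemma 2.1.** *Let $T\subseteq\mathbb R\times\mathbb R^m$ be a nonempty closed convex cone with $e\notin T$. Then $\varphi$ has a maximum point $(\bar u,\bar v)$ on $T$, and*

$$u-\langle\bar v,v\rangle\le0\qquad\forall (u,v)\in T. \tag{2}$$

**Proof.** The set $P:=\{(u,v)\in T:\|v\|^2\le2u\}$ is closed and contains $O$. If it were unbounded, it would contain points $(u_i,v_i)$ with $u_i\to+\infty$. Since $\|v_i/u_i\|^2\le2/u_i$, the points $(1,v_i/u_i)\in T$ would tend to $e$, which is impossible. So $P$ is compact, and $\varphi$ has a maximum point $(\bar u,\bar v)$ on $P$. It is a maximum point on $T$, because $\varphi\ge0$ on $P$ and $\varphi<0$ on $T\setminus P$.

For $(u,v)\in T$ and $t>0$, the point $(\bar u+tu,\bar v+tv)$ lies in $T$. Hence

$$0\ge\frac{\varphi(\bar u+tu,\bar v+tv)-\varphi(\bar u,\bar v)}{t}=u-\langle\bar v,v\rangle-\frac t2\|v\|^2 .$$

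Letting $t\downarrow0$ gives (2). $\square$

## 3 The regularity condition for constrained optimization

Let $0\le p\le m$ and $D:=\{O_p\}\times\mathbb R^{m-p}_+$. For $f:X\to\mathbb R$ and $g:X\to\mathbb R^m$, consider the problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\in D,\ x\in X. \tag{3}$$

Its image at a feasible point $\bar x$ is $\{(f(\bar x)-f(x),g(x)):x\in X\}$. Below, $K$ may be this image, an approximation of it, or any other nonempty subset of $\mathbb R^{1+m}$. Put

$$\mathcal H:=\{(u,v):u>0,\ v\in D\},\qquad \mathcal H_u:=\{(u,O):u>0\},\qquad \mathcal E(K):=K-\operatorname{cl}\mathcal H,$$

and let proj be the orthogonal projection onto the $p$-dimensional space $\mathcal H^\perp$.

The sets $\mathcal H$ and $K$ are *linearly separable* if some $(\theta,\lambda)\ne O$ satisfies

$$\theta u+\langle\lambda,v\rangle\ge0\ \text{ on }\mathcal H,\qquad \theta u+\langle\lambda,v\rangle\le0\ \text{ on }K. \tag{4}$$

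The separation is *regular* if $\theta=1$. Theorem 4.1 of [7] is the equivalence of (i) and (ii) below.

**Theorem 3.1.** *Let $K\subseteq\mathbb R^{1+m}$ be nonempty, let $s:=\dim K$, and let $TC$ be as in (1). Then (i) and (ii) are equivalent.*

*(i) Whenever $z^1,\dots,z^{s+1}\in K$ are affinely independent and satisfy*

$$\dim\operatorname{conv}\{\operatorname{proj}z^1,\dots,\operatorname{proj}z^{s+1}\}=p,\qquad O\in\operatorname{ri}\operatorname{conv}\{\operatorname{proj}z^1,\dots,\operatorname{proj}z^{s+1}\}, \tag{5}$$

*they also satisfy*

$$(\operatorname{ri}\mathcal H)\cap\operatorname{ri}\operatorname{conv}\{z^1,\dots,z^{s+1}\}=\emptyset. \tag{6}$$

*In addition,*

$$\mathcal H_u\cap TC(\operatorname{conv}\mathcal E(K))=\emptyset. \tag{7}$$

*(ii) There is $\lambda\in\mathbb R^m$ such that (4) holds with $\theta=1$.*

*Both are equivalent to (7) alone.*

**Proof.** Let $T:=TC(\operatorname{conv}\mathcal E(K))$, the smallest closed convex cone containing $\mathcal E(K)$. Since (i) includes (7), two implications suffice.

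$(7)\Rightarrow(ii)$. As $e\in\mathcal H_u$, we have $e\notin T$. By Lemma 2.1, the function $\ell(u,v):=u+\langle\lambda,v\rangle$ with $\lambda:=-\bar v$ is nonpositive on $T$. For $k\in K$, $h\in\mathcal H$ and $t\ge0$ we have $k-th\in\mathcal E(K)$, so $\ell(k)\le t\,\ell(h)$. Taking $t=0$ gives $\ell(k)\le0$, and letting $t\to+\infty$ gives $\ell(h)\ge0$.

$(ii)\Rightarrow(i)$. By (4), $\ell(u,v):=u+\langle\lambda,v\rangle$ is nonpositive on $\mathcal E(K)$, hence on $T$. It is positive on $\mathcal H$, since there $\ell(u,v)>\ell(u/2,v)\ge0$. Therefore $\mathcal H\cap T=\emptyset$. This gives both (6) and (7), because $\operatorname{ri}\mathcal H$ and $\mathcal H_u$ lie in $\mathcal H$, while $\operatorname{conv}K\subseteq T$. $\square$

**Remark.** The multiplier $\lambda=-\bar v$ is the one of least norm. Indeed, $t\mapsto\varphi(t\bar u,t\bar v)$, $t>0$, is maximal at $t=1$, so $\bar u=\|\lambda\|^2$. Any multiplier $\mu$ as in (ii) satisfies $\bar u+\langle\mu,\bar v\rangle\le0$, that is, $\|\lambda\|^2\le\langle\mu,\lambda\rangle$. Hence $\|\mu\|^2\ge\|\lambda\|^2+\|\mu-\lambda\|^2$. For the significance of this multiplier, see [1, 2].

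## 4 Comparison with the separation argument

The shortest other proof known to me discards the Helly-type theorem and keeps only the central step of [7, Theorem 3.2]. It obtains (ii) from (7) as follows:

1. Invoke the strict separation theorem for $e$ and $T$. Its usual proof finds a nearest point and derives a variational inequality.
2. Use homogeneity to move the hyperplane to the origin.
3. Deduce $\theta>0$ from strictness, and divide by $\theta$.

That argument is brief because its existence step is quoted, and the quoted result is the substance of Theorem 3.1. To see this, let $p=m$ and let $K$ be a nonempty closed convex cone with $e\notin K$. Then (7) holds, since $k^i-t_ie\to e$ with $k^i\in K$ and $t_i\ge0$ would give $k^i/(1+t_i)\to e$. Conclusion (ii) is then exactly the separation of $e$ from $K$.

Lemma 2.1 proves this existence step with one boundedness check and one difference quotient, about the work needed to prove step 1 alone. Steps 2 and 3 disappear, because (2) is already homogeneous and already has $\theta=1$. This saving is naturally smaller than the saving over the full proof in [7].

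The lemma also gives the theorem on faces, Theorem 3.2 of [7], with any subset of $\operatorname{cl}C$ in place of a face.

**Proposition 4.1.** *Let $C\subseteq\mathbb R^n$ be a nonempty convex cone, let $F\subseteq\operatorname{cl}C$, and let $S\subseteq\mathbb R^n$ satisfy $O\in\operatorname{cl}S$. Every hyperplane separating $C$ and $S$ contains $F$ if and only if $F\subseteq T:=TC(\operatorname{conv}(S-\operatorname{cl}C))$.*

**Proof.** Separating hyperplanes pass through $O\in\operatorname{cl}C\cap\operatorname{cl}S$. As in the proof of Theorem 3.1, a linear function is nonnegative on $C$ and nonpositive on $S$ exactly when it is nonpositive on $T$. Such a function vanishes on $T\cap\operatorname{cl}C$, which proves the "if" part.

If $y\in F\setminus T$, then $y\neq O$, so there are linear coordinates in which $y=e$. Lemma 2.1 gives a linear function that is nonpositive on $T$ and equals 1 at $y$. Its kernel separates $C$ and $S$ and misses $y$. $\square$

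## 5 Comparison with the Helly-type condition

Theorem 2.1 of [7], applied to $\mathcal H$ and $K$, asserts that the condition (5)–(6) alone is equivalent to linear separability. It stipulates that the condition holds when no admissible set of points satisfies (5). The next example shows that the condition is not sufficient.

**Example 5.1.** Let $m=p=2$, so that $\mathcal H=\{(u,0,0):u>0\}$, and let

$$K=\{(1,1,0),\ (1,-1,0),\ (1,0,1),\ (1,0,-1)\}.$$

Here $s=2$. Any three points of $K$ project to the vertices of a triangle having $O$ as the midpoint of a side. So (5) never holds, and the condition is satisfied. However, (4) requires $\theta\ge0$ and $\theta+|\lambda_j|\le0$ for $j=1,2$, which forces $(\theta,\lambda)=O$. The sets are not linearly separable.

The step that fails is in part (C) of the proof in [7]: an interior point of a convex hull need not be interior to a simplex with vertices in the original set. Theorem 3.1 is unaffected, since in this example $e\in\operatorname{conv}K$ and (7) fails.

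The Helly-type statement becomes true if the vertices may be chosen in the convex hull. The proof uses the proper separation theorem [9, Theorem 11.3]: two nonempty convex sets in $\mathbb R^n$ can be separated by a hyperplane not containing both if and only if their relative interiors are disjoint.

**Proposition 5.1.** *Let $C\subseteq\mathbb R^n$ be a nonempty convex cone and $S\subseteq\mathbb R^n$ a nonempty set. Put $p:=\dim C^\perp$ and $s:=\dim S$, and read (5)–(6) with $C$ in place of $\mathcal H$. Then $C$ and $S$ are linearly separable if and only if (5) implies (6) for all affinely independent $z^1,\dots,z^{s+1}\in\operatorname{conv}S$.*

**Proof.** We first show that a nonempty convex set $A$ cannot be separated from $C$ exactly when

$$\operatorname{ri}C\cap\operatorname{ri}A\ne\emptyset\quad\text{and}\quad\dim\operatorname{proj}A=p. \tag{8}$$

If the relative interiors are disjoint, the sets are separable. If they meet, then $O\in\operatorname{proj}A$, and the separating hyperplanes are those containing both sets. One exists exactly when a nonzero vector of $C^\perp$ is orthogonal to $\operatorname{proj}A$, that is, when $\dim\operatorname{proj}A<p$.

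*Only if.* A simplex in $\operatorname{conv}S$ whose vertices satisfy (5) and violate (6) satisfies (8). It cannot be separated from $C$, so neither can $S$.

*If.* Suppose that $S$ cannot be separated from $C$, so that $A=\operatorname{conv}S$ satisfies (8). Take $z\in\operatorname{ri}C\cap\operatorname{ri}A$ and a small $s$-dimensional simplex in $A$ with barycenter $z$. Its affine hull is $\operatorname{aff}A$, so its projection has dimension $p$. The projected vertices have barycenter $\operatorname{proj}z=O$. Hence (5) holds and (6) fails. $\square$

## 6 Further developments

In Lemma 2.1, finite dimension is used only to pass from the boundedness of $P$ to the existence of a maximum point. That is the step to revisit for problems with an infinite-dimensional image, which are not treated here.
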